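\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}
\title{A short proof of the EM filters\\ for stochastic hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a switching diffusion with finitely many hidden regimes, a bounded
Borel drift, bounded continuous position-dependent switching rates and a
constant scalar noise level. For this model, Fukasawa (arXiv:2003.08544)
obtained the linear filtering equations that carry out the Expectation step of
the EM algorithm for an exponential family. We give a short proof of these
equations. First, we write the unnormalized filter as a sum over regime paths
and find its equation by sorting the paths by their last jump. Then, we insert
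coefficients containing a symbol $\eta$ with $\eta^2=0$, and read off all the
EM filters as the coefficient of $\eta$. The likelihood formulas under
complete and partial observations follow from the same sum. It\^o's formula is
applied only to continuous processes, and no conditional expectation is
exchanged with a stochastic integral.
\end{abstract}

\section{Introduction}
Let $e_1,\dots,e_k$ be the standard basis of $\mathbb{R}^k$ and put
$S=\{e_1,\dots,e_k\}\times\mathbb{R}^d$. By a stochastic hybrid system (SHS),
or switching diffusion~\cite{YZ}, we mean an $S$-valued Markov process
$Z=(X,Y)$ whose regime $X$ moves from $e_i$ to $e_j$ at rate $q_{ji}(Y_t)$,
while its position follows
\begin{equation*}
 \dd Y_t=\mu(X_t,Y_t)\dd t+\epsilon\,\dd W_t
\end{equation*}
for a Brownian motion $W$. For any function $f$ on $S$ we abbreviate
$f_j=f(e_j,\cdot)$. The generator of $Z$ then reads
\begin{equation}\label{gen}
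 (\mathcal{L}f)_i=\langle\mu_i,\nabla f_i\rangle
 +\frac{\epsilon^2}{2}\Delta f_i+\sum_{j=1}^k q_{ji}f_j,
 \qquad q_{ii}=-\sum_{j\neq i}q_{ji}.
\end{equation}
Our standing assumptions are those of Fukasawa~\cite{F}: $\epsilon>0$ is a
constant, $\mu$ is bounded and Borel, and $Q=[q_{ij}]$ is bounded and
continuous. We denote by $C$ the $d\times k$ matrix with columns
$\mu_1,\dots,\mu_k$.

Suppose that only $Y$ is observed, on an interval $[0,T]$. The main result of
\cite{F}, Theorem~6.1 there, computes the conditional expectations of four
kinds of sufficient statistics through $k$ dimensional linear equations, and
so gives an EM algorithm for estimating $Q$ and $\mu$. The purpose of this
article is to prove that theorem in a simpler way.

When the coefficients do not depend on $y$, such filters are due to
Wonham~\cite{W}, Zeitouni and Dembo~\cite{ZD} and Elliott et al.~\cite{El},
and the EM algorithm in continuous time goes back to Dembo and
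Zeitouni~\cite{DZ}. The proof in \cite{F} follows \cite{El}. For a statistic
$A$ and a Girsanov density $\Lambda$, it expands $\Lambda AX$ by It\^o's
formula with jumps, compensates the jumps conditionally on $Y$, and moves a
conditional expectation through the stochastic integrals. None of these steps
appears below. We prove one identity for a sum over regime paths, by Fubini's
theorem for ordinary integrals, and turn it into a linear equation by the
product rule. The four EM filters then come from a single substitution of
coefficients. The state filter and the two likelihood theorems of \cite{F}
(Theorems~4.2, 3.1 and~5.1 there) follow in a few lines each. The general
formula of Theorem~4.1 of \cite{F} and its application to smoothing are
neither used nor reproved.

The ingredients have their own history. Zakai~\cite{Z}, following Wonham,
wrote the unnormalized filter as an average over regime paths and derived its
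equation by a small time expansion. Decomposition at the last jump is the
classical route to the forward equation of a jump process; see
Feller~\cite{Fe}. The identity it produces here is essentially the robust form
of the filter due to Clark~\cite{Cl}, which James et al.~\cite{JKL} used for
the EM algorithm. Charalambous and Logothetis~\cite{CL} and Charalambous et
al.~\cite{CEK} obtained EM filters by differentiation in a parameter.
Computing expected counts by summing path weights in an algebra with
$\eta^2=0$ is the expectation semiring of Eisner~\cite{Ei}, introduced for
finite-state transducers. Our contribution is to combine these ideas so that
there is no discretization limit and no parameter derivative to justify. For
the state filter and the likelihood under regime-dependent noise, which we do
not treat, see Cheng~\cite{Ch}.

In Section~2, we construct the model and attach a weight to each regime path.
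In Section~3, we prove the linear equation for the sum of the weights. In
Section~4, we deduce the likelihood formulas. In Section~5, we prove the main
theorem, whose proof uses only Lemmas~\ref{lemw} and~\ref{key}.

\section{A construction by path weights}
Here we recall the measures $P^0$ and $P$ in terms of which the results of
\cite{F} are stated, and express conditional expectations as sums over paths.
We denote by $\{\mathcal{F}_t\}$ and $\{\mathcal{F}^Y_t\}$ the completed
natural filtrations of $Z$ and $Y$, and put
$E^0_t=E^0[\,\cdot\,|\mathcal{F}^Y_t]$.

Under $P^0$, the initial value $Z_0$ has a prescribed law and
$(Y-Y_0)/\epsilon$ is a Brownian motion independent of $Z_0$. Given $X_0$ and
$Y$, the regime is the Markov chain with rates $q_{ji}(Y_t)$. That is, after
entering $e_i$ at time $s$, it stays there until time $t$ with probability
$\exp\int_s^tq_{ii}(Y_u)\dd u$, and its next jump falls in $\dd t$ and leads
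to $e_j$ with this probability times $q_{ji}(Y_t)\dd t$. The rates are
bounded, so there are finitely many jumps. Let
$\pi=(\pi_1,\dots,\pi_k)^\top=E^0[X_0|Y_0]$, which is just $X_0$ for a
deterministic start.

Let $\mathcal{X}_t$ be the set of right-continuous step paths
$x:[0,t]\to\{e_1,\dots,e_k\}$. Such a path is described by its number of jumps
$n$, its jump times $t_1<\dots<t_n$ and its successive values
$e_{i_0},\dots,e_{i_n}$, where $i_r\neq i_{r-1}$. We set $t_0=0$, $t_{n+1}=t$
and
\begin{equation*}
 \int_{\mathcal{X}_t}(\cdots)\,\dd x=\sum_{n\geq0}\ \sum_{i_0,\dots,i_n}
 \int_{0<t_1<\dots<t_n<t}(\cdots)\,\dd t_1\cdots\dd t_n.
\end{equation*}
The paths with $n$ jumps have measure at most $k^{n+1}t^n/n!$. Multiplying the
probabilities above, we see that the density of $X|_{[0,t]}$ given $Y$ is
\begin{equation}\label{dens}
 p_t(x)=\pi_{i_0}\prod_{r=1}^nq_{i_ri_{r-1}}(Y_{t_r})\,
 \exp\left\{\sum_{r=0}^n\int_{t_r}^{t_{r+1}}q_{i_ri_r}(Y_s)\dd s\right\}.
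\end{equation}
It involves $Y$ only up to time $t$. The later increments of $Y$ are therefore
independent of $\mathcal{F}_t$, and $(Y-Y_0)/\epsilon$ is an
$\{\mathcal{F}_t\}$-Brownian motion. Since $\mu$ is bounded,
\begin{equation*}
 \Lambda_t=\exp\left\{\frac{1}{\epsilon^2}\int_0^t\langle\mu(Z_s),\dd Y_s\rangle
 -\frac{1}{2\epsilon^2}\int_0^t|\mu(Z_s)|^2\dd s\right\}
\end{equation*}
is a square integrable martingale. The SHS is the process $Z$ under
$\dd P=\Lambda_T\,\dd P^0$. For completeness, we check in
Corollary~\ref{mp} that its generator is (\ref{gen}).

For a $k$-tuple $g=(g^1,\dots,g^k)$ of continuous processes and
$x\in\mathcal{X}_t$, write
\begin{equation*}
 g_t[x]=\sum_{r=0}^n\bigl(g^{i_r}_{t_{r+1}}-g^{i_r}_{t_r}\bigr).
\end{equation*}
If $\dd g^j_t=a_j(Y_t)\dd t+\langle b_j(Y_t),\dd Y_t\rangle$ for bounded Borel
functions $a$ and $b$ on $S$, then
\begin{equation}\label{split}
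 g_t[X]=\int_0^ta(Z_s)\dd s+\int_0^t\langle b(Z_s),\dd Y_s\rangle
 \quad\mbox{a.s.},
\end{equation}
as is seen by cutting the integrals at the jump times of $X$, which are
stopping times. From now on we take
\begin{equation}\label{g}
 g^j_t=\int_0^tq_{jj}(Y_s)\dd s
 +\frac{1}{\epsilon^2}\int_0^t\langle\mu_j(Y_s),\dd Y_s\rangle
 -\frac{1}{2\epsilon^2}\int_0^t\langle\mu_j,\mu_j\rangle(Y_s)\dd s
\end{equation}
and define the {\it weight} of $x\in\mathcal{X}_t$ for the pair $(Q,\mu)$ by
\begin{equation}\label{w}
 w_t(x)=\pi_{i_0}\,e^{g_t[x]}\prod_{r=1}^nq_{i_ri_{r-1}}(Y_{t_r}).
\end{equation}
Only $k$ stochastic integrals enter (\ref{w}), and they are functionals of
$Y$. Once their continuous versions are fixed, the weights are defined for all
$t$ and $x$ simultaneously and are jointly measurable.

\begin{lem}\label{lemw}
Let $\xi$ be a measurable function of the paths of $X$ and $Y$ on $[0,t]$ such
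that $\Lambda_t\xi(X,Y)$ is nonnegative or $P^0$-integrable. Then,
\begin{equation*}
 E^0_t[\Lambda_t\xi(X,Y)]=\int_{\mathcal{X}_t}\xi(x,Y)w_t(x)\dd x.
\end{equation*}
\end{lem}
{\it Proof: }
Let $\ell^j$ be $g^j$ without its first integral. Then
$\Lambda_t=e^{\ell_t[X]}$ by (\ref{split}), and
$e^{\ell_t[x]}p_t(x)=w_t(x)$. Integrate against the conditional density $p_t$.
\hfill////

\section{A linear equation for the sum over paths}
Here we sum the weights over the paths with a given end point. The computation
does not need the weights to be positive, or even real, and Section~5 will
exploit this freedom.

Let $\mathbb{D}=\{u+\eta v\,;\,u,v\in\mathbb{R}\}$, with $\eta^2=0$, be the
commutative algebra of dual numbers. Its norm $|u|+|v|$ is submultiplicative,
and its exponential function is
\begin{equation}\label{exp}
 e^{u+\eta v}=e^u(1+\eta v).
\end{equation}
We extend $\langle\cdot,\cdot\rangle$ and the quadratic covariation
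$[\cdot,\cdot]$ bilinearly. For continuous $\mathbb{D}$-valued
semimartingales, the product rule and the formula
$\dd e^g=e^g(\dd g+\frac12\dd[g,g])$ keep their usual form. The former holds
by bilinearity, and the latter by (\ref{exp}) and It\^o's formula for $e^u$
and $e^uv$.

\begin{lem}\label{key}
Let $Q:\mathbb{R}^d\to\mathbb{D}^{k\times k}$ and $\mu:S\to\mathbb{D}^d$ be any
bounded Borel functions, with no condition on the signs or the column sums of
$Q$. Define $w$ by (\ref{g}) and (\ref{w}). Then,
\begin{equation*}
 \rho_t=\int_{\mathcal{X}_t}x_t\,w_t(x)\dd x
\end{equation*}
is the unique continuous adapted solution of
\begin{equation}\label{Z}
 \dd\rho_t=Q(Y_t)\rho_t\,\dd t
 +\frac{1}{\epsilon^2}\diag(\rho_t)C(Y_t)^\top\dd Y_t,\qquad\rho_0=\pi.
\end{equation}
\end{lem}
{\it Proof: }
Fix a sample point. The $g^j$ are bounded on $[0,T]$, so there is $K<\infty$
such that $|w_t(x)|\leq K^{n+1}$ for all $t\leq T$ and all $x$ with $n$ jumps.
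As $\sum_n(Kk)^{n+1}T^n/n!<\infty$, the integral converges absolutely and
$\rho$ is bounded on $[0,T]$.

The $j$th component $\rho^j_t$ is the total weight of the paths ending at
$e_j$. The constant path has weight $\pi_je^{g^j_t}$. Every other such path
$x$ consists of a path $x'\in\mathcal{X}_s$ ending at some $e_i\neq e_j$,
followed by a last jump to $e_j$ at time $s$. In these coordinates
$\dd x=\dd x'\,\dd s$ and $w_t(x)=w_s(x')q_{ji}(Y_s)e^{g^j_t-g^j_s}$. Hence,
by Fubini's theorem,
\begin{equation}\label{last}
 \rho^j_t=e^{g^j_t}\Biggl\{\pi_j
 +\sum_{i\neq j}\int_0^te^{-g^j_s}q_{ji}(Y_s)\rho^i_s\,\dd s\Biggr\}.
\end{equation}
The process in braces is adapted and absolutely continuous, and by (\ref{g}),
\begin{equation*}
 \dd e^{g^j_t}=e^{g^j_t}\left(q_{jj}(Y_t)\dd t
 +\frac{1}{\epsilon^2}\langle\mu_j(Y_t),\dd Y_t\rangle\right).
\end{equation*}
The product rule thus turns (\ref{last}) into the $j$th row of (\ref{Z}).
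Conversely, for any solution of (\ref{Z}), the product rule applied to
$e^{-g^j}\rho^j$ gives back (\ref{last}), which has only one continuous
solution by Gronwall's inequality.
\hfill////\\

For the real coefficients of the SHS, this is the state filter. Here and
below, processes of conditional expectations are taken in their continuous
versions, and $\mathbf{1}=(1,\dots,1)^\top$.

\begin{thm}\label{filter}
Under the standing assumptions, $\rho_t=E^0_t[\Lambda_tX_t]$ is the solution
of (\ref{Z}), and
\begin{equation*}
 E^0_t[\Lambda_t]=\langle\mathbf{1},\rho_t\rangle
 =1+\frac{1}{\epsilon^2}\int_0^t\langle C(Y_s)\rho_s,\dd Y_s\rangle.
\end{equation*}
\end{thm}
{\it Proof: }
Combine Lemmas~\ref{lemw} and~\ref{key}. Then add the rows of (\ref{Z}), using
$\langle\mathbf{1},X_t\rangle=1$ and $\mathbf{1}^\top Q=0$.
\hfill////

\begin{cor}\label{mp}
Under the standing assumptions, $f(Z_t)-\int_0^t\mathcal{L}f(Z_u)\dd u$ is a
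$P$-martingale whenever $f_1,\dots,f_k\in C^2_b(\mathbb{R}^d)$.
\end{cor}
{\it Proof: }
Fix $s$ and a bounded $\mathcal{F}_s$-measurable $\xi$, and put
$\sigma_t=E^0_t[\Lambda_t\xi X_t]$ for $t\geq s$. Use Lemma~\ref{lemw} and sort
the paths by their last jump in $(s,t]$, if there is one. This gives
(\ref{last}) for $\sigma$, with the integral starting from $s$ and with
$e^{-g^j_s}\sigma^j_s$ in place of $\pi_j$. So $\sigma$ obeys the differential
equation in (\ref{Z}) on $[s,T]$, and It\^o's formula yields
\begin{equation*}
 \dd\sum_jf_j(Y_t)\sigma^j_t=\sum_j(\mathcal{L}f)_j(Y_t)\sigma^j_t\,\dd t
 +\sum_j\sigma^j_t
 \langle(\nabla f_j+\epsilon^{-2}f_j\mu_j)(Y_t),\dd Y_t\rangle.
\end{equation*}
The last term has mean zero because
$E^0[|\sigma_t|^2]\leq\|\xi\|_\infty^2E^0[\Lambda_T^2]$. Taking expectations,
we get $E[\xi(f(Z_t)-f(Z_s))]=\int_s^tE[\xi\mathcal{L}f(Z_u)]\dd u$.
\hfill////

\begin{rem}\upshape
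Under the standing assumptions, the martingale problem for (\ref{gen}) has
only one solution for each starting point, and hence for each initial law.
This is Theorem~(5.2) of Stroock~\cite{Str} in the form quoted in \cite{F}. It
shows that defining the SHS by its generator leads to the same law as the
construction in Section~2. We need it for nothing else.
\end{rem}

\section{The likelihood under complete and partial observations}
Here we take a family $(Q^\theta,\mu^\theta)$, $\theta\in\Theta$, satisfying
the standing assumptions, with a common $\epsilon$ and a common initial law.
Let $P^\theta$, $C^\theta$, $w^\theta$ and $\rho^\theta$ be the corresponding
law of $Z$, drift matrix, weight and solution of (\ref{Z}). We fix $\theta_0$,
and from now on $P^0$ and $\Lambda$ are those built from
$(Q^{\theta_0},\mu^{\theta_0})$. For $i\neq j$, let $N^{ji}_t$ be the number
of jumps of $X$ from $e_i$ to $e_j$ in $[0,t]$.

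\begin{thm}\label{lik}
Assume that $q^\theta_{ji}$ and $q^{\theta_0}_{ji}$ have the same zeros for
each $i\neq j$. Then $P^\theta$ and $P^{\theta_0}$ are equivalent, and the
density $H_t$ of $P^\theta$ with respect to $P^{\theta_0}$ on $\mathcal{F}_t$
satisfies
\begin{equation}\label{LT}
\begin{split}
 \log H_t={}&\sum_{i\neq j}\left\{
 \int_0^t\log\frac{q^\theta_{ji}}{q^{\theta_0}_{ji}}(Y_s)\dd N^{ji}_s
 -\int_0^t(q^\theta_{ji}-q^{\theta_0}_{ji})(Y_s)
 \langle e_i,X_s\rangle\dd s\right\}\\
 &+\frac{1}{\epsilon^2}\int_0^t
 \langle(\mu^\theta-\mu^{\theta_0})(Z_s),\dd Y_s\rangle
 -\frac{1}{2\epsilon^2}\int_0^t(|\mu^\theta|^2-|\mu^{\theta_0}|^2)(Z_s)\dd s.
\end{split}
\end{equation}
Moreover, $E^0_t[\Lambda_tH_tX_t]=\rho^\theta_t$ and
\begin{equation*}
 E^0_t[\Lambda_tH_t]=\langle\mathbf{1},\rho^\theta_t\rangle
 =1+\frac{1}{\epsilon^2}\int_0^t
 \langle C^\theta(Y_s)\rho^\theta_s,\dd Y_s\rangle.
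\end{equation*}
The likelihood ratio based on $Y$ alone is
$E^{\theta_0}[H_T|\mathcal{F}^Y_T]
=\langle\mathbf{1},\rho^\theta_T\rangle/
\langle\mathbf{1},\rho^{\theta_0}_T\rangle$.
\end{thm}
{\it Proof: }
The law of $Y$ under $P^0$ does not depend on the parameter. By
Lemma~\ref{lemw}, $w^\theta_t$ is the density of $P^\theta$ on $\mathcal{F}_t$
with respect to the product of $\dd x$ and this law. By assumption
$w^\theta_t$ and $w^{\theta_0}_t$ have the same zeros. So the measures are
equivalent and $H_t=w^\theta_t(X)/w^{\theta_0}_t(X)$, which is (\ref{LT}) by
(\ref{split}) and $q_{ii}=-\sum_{j\neq i}q_{ji}$. By Lemmas~\ref{lemw}
and~\ref{key},
\begin{equation*}
 E^0_t[\Lambda_tH_tX_t]=\int_{\mathcal{X}_t}x_t\,w^\theta_t(x)\dd x
 =\rho^\theta_t.
\end{equation*}
The remaining claims follow from Theorem~\ref{filter} and the Bayes formula.
\hfill////\\

The assumption holds in particular when the ratios
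$q^\theta_{ji}/q^{\theta_0}_{ji}$ and their reciprocals are bounded, as
required in \cite{F}.

\section{The EM algorithm}
One step of the EM algorithm replaces $\theta_0$ by a maximizer of
$\theta\mapsto E^{\theta_0}[\log H_T|\mathcal{F}^Y_T]$. Consider the
exponential family
\begin{equation*}
 q^\theta_{ji}=\varphi_{ji}(\theta)q^0_{ji}\quad(i\neq j),\qquad
 \mu^\theta=\sum_{l=1}^L\psi_l(\theta)\mu^l,
\end{equation*}
with $\varphi_{ji}>0$ and bounded Borel $\mu^l$ (see also Remark~\ref{bdd}).
Put $\lambda_{ji}=\varphi_{ji}(\theta)/\varphi_{ji}(\theta_0)$ and
$\delta_l=\psi_l(\theta)-\psi_l(\theta_0)$. Then (\ref{LT}) becomes
\begin{equation*}
 \log H_T=\sum_{i\neq j}\left\{N^{ji}_T\log\lambda_{ji}
 -(\lambda_{ji}-1)J^{ji}_T\right\}
 +\frac{1}{\epsilon^2}\sum_l\delta_lU^l_T
 -\frac{1}{2\epsilon^2}\sum_{l,m}\delta_l\delta_mV^{lm}_T,
\end{equation*}
where
\begin{gather*}
 J^{ji}_t=\int_0^tq^{\theta_0}_{ji}(Y_s)\langle e_i,X_s\rangle\dd s,\qquad
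 U^l_t=\int_0^t\langle\mu^l(Z_s),\dd Y_s-\mu^{\theta_0}(Z_s)\dd s\rangle,\\
 V^{lm}_t=\int_0^t\langle\mu^l,\mu^m\rangle(Z_s)\dd s.
\end{gather*}
The Expectation step asks for the conditional means of these statistics under
$P^{\theta_0}$. We drop the superscript $\theta_0$ from $Q$, $\mu$, $C$ and
$\rho$, so that $\rho_t=E^0_t[\Lambda_tX_t]$. All four kinds of statistics are
of the form
\begin{equation}\label{A}
 A_t=\sum_{i\neq j}\kappa_{ji}N^{ji}_t+\int_0^ta(Z_s)\dd s
 +\int_0^t\langle b(Z_s),\dd Y_s-\mu(Z_s)\dd s\rangle
\end{equation}
with constants $\kappa_{ji}$ and bounded Borel functions $a:S\to\mathbb{R}$
and $b:S\to\mathbb{R}^d$. Given such an $A$, let $B$ be the matrix with columns
$b_1,\dots,b_k$, and let $R$ be the $k\times k$ matrix with entries
\begin{equation*}
 R_{ji}=\kappa_{ji}q_{ji}\quad(i\neq j),\qquad R_{jj}=a_j.
\end{equation*}
Items 1--4 below are the four items of Theorem~6.1 of \cite{F}.

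\begin{thm}\label{main}
Under the standing assumptions, let $A$ be of the form (\ref{A}) and put
$F_t=E^0_t[\Lambda_tA_tX_t]$. Then,
\begin{equation}\label{bayes}
 E^{\theta_0}[A_T|\mathcal{F}^Y_T]
 =\frac{E^0_T[\Lambda_TA_T]}{E^0_T[\Lambda_T]},\qquad
 E^0_T[\Lambda_TA_T]=\langle\mathbf{1},F_T\rangle,
\end{equation}
and $F$ is the unique continuous adapted solution of
\begin{equation}\label{F}
 F_t=\frac{1}{\epsilon^2}\int_0^t\diag(F_s)C(Y_s)^\top\dd Y_s
 +\int_0^tQ(Y_s)F_s\,\dd s+G_t,
\end{equation}
where
\begin{equation*}
 G_t=\int_0^tR(Y_s)\rho_s\,\dd s+\int_0^t\diag(\rho_s)B(Y_s)^\top\dd Y_s.
\end{equation*}
In particular,
\begin{enumerate}
\item for $A=N^{ji}$ with $i\neq j$, we have
 $G_t=e_j\int_0^tq_{ji}(Y_s)\langle e_i,\rho_s\rangle\dd s$;
\item for $A=J^{ji}$ with any $i,j$, we have
 $G_t=e_i\int_0^tq_{ji}(Y_s)\langle e_i,\rho_s\rangle\dd s$;
\item for $A=U^l$, we have
 $G_t=\int_0^t\diag(\rho_s)C^l(Y_s)^\top\dd Y_s$, where $C^l$ has columns
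 $\mu^l_1,\dots,\mu^l_k$;
\item for $A=V^{lm}$, we have $G_t=\int_0^tD^{l,m}(Y_s)\rho_s\,\dd s$, where
 $D^{l,m}$ is the diagonal matrix with entries
 $\langle\mu^l_j,\mu^m_j\rangle$, $j=1,\dots,k$.
\end{enumerate}
\end{thm}
{\it Proof: }
By (\ref{dens}), the $P^0$-probability of $n$ jumps in $[0,T]$ is at most
$c^n/n!$ for a constant $c$. So $A_t$, like $\Lambda_t$, is square integrable,
and $\Lambda_tA_t$ is integrable. The Bayes formula and
$\langle\mathbf{1},X_T\rangle=1$ give (\ref{bayes}).

Now form the weight (\ref{w}) for the pair
\begin{equation*}
 (Q+\eta R,\ \mu+\eta\epsilon^2b).
\end{equation*}
The factor for a jump from $e_i$ to $e_j$ changes from $q_{ji}$ to
$q_{ji}(1+\eta\kappa_{ji})=q_{ji}e^{\eta\kappa_{ji}}$. Since $\eta^2=0$, the
process $g^j$ in (\ref{g}) changes to $g^j+\eta h^j$, where
\begin{equation*}
 h^j_t=\int_0^ta_j(Y_s)\dd s
 +\int_0^t\langle b_j(Y_s),\dd Y_s-\mu_j(Y_s)\dd s\rangle.
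\end{equation*}
The new weight is therefore
\begin{equation*}
 w_t(x)e^{\eta A_t(x)}=w_t(x)\bigl(1+\eta A_t(x)\bigr),\qquad
 A_t(x):=\sum_{r=1}^n\kappa_{i_ri_{r-1}}+h_t[x],
\end{equation*}
and $A_t(X)=A_t$ by (\ref{split}). By Lemma~\ref{lemw}, the integral of $x_t$
against the new weight is $\rho_t+\eta F_t$. By Lemma~\ref{key}, this process
is the unique solution, starting from $\pi$, of
\begin{equation*}
\begin{split}
 \dd(\rho_t+\eta F_t)={}&(Q+\eta R)(Y_t)(\rho_t+\eta F_t)\dd t\\
 &+\frac{1}{\epsilon^2}\diag(\rho_t+\eta F_t)
 (C+\eta\epsilon^2B)(Y_t)^\top\dd Y_t.
\end{split}
\end{equation*}
The part of this equation without $\eta$ is (\ref{Z}), and the coefficient of
$\eta$ is (\ref{F}). Hence $F$ solves (\ref{F}) and is its only solution.

For items 1--4, take respectively $\kappa_{ji}=1$,
$a(x,y)=q_{ji}(y)\langle e_i,x\rangle$, $b=\mu^l$ and
$a=\langle\mu^l,\mu^m\rangle$, with all the other coefficients in (\ref{A})
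equal to zero.
\hfill////

\begin{rem}\upshape
Two points help in comparing with the printed statement in \cite{F}. In
item~4, the last integrand appears there as the diagonal matrix
$\diag(\rho_s)D^{l,m}(Y_s)$, and the vector of its diagonal entries is meant.
In item~1, the restriction $i\neq j$ is implicit there. For $i=j$, the integral
that defines $N^{ji}$ in \cite{F} equals $-\sum_{j\neq i}N^{ji}$, which is not
one of the sufficient statistics. Theorem~\ref{main} covers it as well, with
$G_t=-\sum_{j\neq i}e_j\int_0^tq_{ji}(Y_s)\rho^i_s\,\dd s$.
\end{rem}

\begin{rem}\label{bdd}\upshape
Taking the $\mu^l$ bounded does not restrict the model. The $\psi_l$ can always
be chosen linearly independent, and then each $\mu^l$ is a linear combination
of the bounded functions $\mu^\theta$. In any case, the proofs use the
boundedness of $a$ and $b$ only to define $h^j$ and to make $\Lambda_tA_t$
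integrable. They apply unchanged to Borel $a$ and $b$ with
$\int_0^T(|a_j|+|b_j|^2)(Y_s)\dd s<\infty$ a.s.\ for all $j$, provided that
conditional expectations are read as integrals against the conditional law of
$X$. These integrals converge absolutely by the bound in the proof of
Lemma~\ref{key}.
\end{rem}

\end{document}
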